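# The Price of an Unknown Mean in Markovian Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a learner loses by not knowing the mean around which a model drifts. We consider linear Gaussian observations, known stable drift dynamics, a Gaussian prior on the mean, and a fixed candidate set. Regret is the excess log-determinant of the posterior covariance, summed over $T$ stages. For finite candidate sets and fractional designs, we show that the optimal regret has order $\log T$, $T^{1/3}$, or $\sqrt T$, and we compute its leading constant in each case when $T$ is known. In the first case, the steady-state policy and plug-in estimator of Yıldız et al. are optimal to leading order. In the other two, that policy has linear regret, and no stationary design attains the optimal rate. For compact candidate sets, no rate strictly between $\log T$ and $T^{1/3}$ is possible, while every exponent in $[1/3,1/2]$ occurs. This gap does not survive the restriction to integral designs: we construct an instance with one sample per stage and optimal regret $\Theta(\log^2T)$.

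## 1 Introduction

Many drifting models fluctuate around a baseline: demand returns to its usual level, and a channel returns to its average condition. Yıldız, Su, Joe-Wong, Yeh and Ioannidis [1] study which samples to collect in order to track such a model. In their *Markovian experimental design* framework, regression coefficients obey

$$\beta_{k+1}=\rho\beta_k+(1-\rho)\beta_*+w_k,\qquad \rho\in(0,1),\quad w_k\sim\mathcal N(0,\sigma_w^2I),\tag{1}$$

with an unknown mean $\beta_*$. Since the Kalman covariance recursion does not involve $\beta_*$, they optimize the steady-state design as though $\beta_*$ were known. They then plug an estimate of $\beta_*$ into the filter.

This separation has a cost. When the mean is known, even a direction that is never sampled has bounded variance, so the optimal design may ignore it. A learner who follows that design never learns the mean in that direction. The analysis in [1] assumes full-rank designs and suggests added exploration to enforce this. We ask how small the resulting loss can be, over all design policies and all estimators.

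Our results concern cumulative D-optimality regret under a Gaussian prior. The classification and the regret bounds hold for all stable linear dynamics with nondegenerate Gaussian noise, and all examples use Eq. (1).

- **Three regimes.** For finite candidate sets and fractional designs, the optimal regret is asymptotic to $\kappa_r\log T$, $3(\pi\kappa_c/2)^{2/3}T^{1/3}$, or $2\sqrt{\kappa_dT}$. The regime and the constant are determined by the steady-state problem of [1].
- **The room for improvement.** In the first regime, the steady-state method of [1] attains the optimal constant. In the other two, every fixed design has linear regret, and tuning a stationary design to the horizon still loses a power of $\log T$.
- **All possible exponents.** For compact candidate sets and fractional designs, the optimal regret is either logarithmic or between orders $T^{1/3}$ and $\sqrt T$. Every exponent in this range occurs in dimension two.
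- **An integral exception.** With one sample per stage, the optimal regret can be $\Theta(\log^2T)$.

The main difficulty is that the filter has memory, so the cost of exploring at one stage depends on the whole schedule. We handle this through an exact identity that writes the regret as a sum of nonnegative terms, up to a bounded remainder. In the middle regime, this identity reduces the matrix problem to minimizing the action of a one-dimensional Kepler orbit.

## 2 Related Work

Steady-state design for Kalman filters goes back at least to Singhal and Michailidis [2], who treat E-optimal design for random walks. Le Ny et al. [3] show, in continuous time and for trace costs, that a convex program in the information matrix bounds the performance of every sensor schedule. Zhao et al. [4] study infinite-horizon schedules in discrete time, and Dance and Silander [5] study optimal observation of scalar time series. Our Lemma 2 is a discrete-time, log-determinant counterpart of the bound in [3], and we regard it as a tool. These works do not address the regret caused by an unknown mean.

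A second line of work studies exploration when the optimal policy is uninformative. Ziemann and Sandberg [6] derive $\sqrt T$ lower bounds for adaptive control from singular Fisher information. Colin et al. [7] obtain a dichotomy between $\log T$ and $\sqrt T$ in an approximate regret model with a linear exploration cost. Gradina [8] proves a sharp $\sqrt T$ constant over all adaptive policies in a scalar repeated-decision model. Our third regime rests on the same balance between early exploration and later estimation error. Here, however, the exploration cost comes from a Riccati recursion and can vanish to first order. This produces the $T^{1/3}$ regime, in which exploration is spread over the whole horizon.

We use several classical ideas. Lemma 1 builds on Friedland's separation of bias and state estimation [9]. The telescoping argument in App. C is the rotated-cost technique of economic predictive control [10]. Action-minimizing Kepler orbits are studied by Gordon [11].

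The closest work is [1], which supplies the model and the benchmark and asks about non-myopic dynamic policies. It gives no regret bounds. We show that dynamic fractional policies gain only $O(1)$ in total when the mean is known, but can change the order of the regret when it is unknown. We know of no earlier classification of this regret.

## 3 Markovian Experimental Design with an Unknown Mean

### 3.1 Problem Setting

**Concept Drift.** The model $\beta_k\in\mathbb R^d$ evolves as

$$\beta_{k+1}=A\beta_k+(I-A)\beta_*+w_k,\qquad w_k\sim\mathcal N(0,W),\tag{2}$$

where $A$ has spectral radius less than one and $W\succ0$. The pair $(\beta_1,\beta_*)$ has a nondegenerate Gaussian prior. The prior, $A$ and $W$ are known. All noises are independent of each other and of this pair.

**Label Collection.** The candidate set $\mathcal X\subset\mathbb R^d$ is compact and spans $\mathbb R^d$. We absorb the sample budget $n$ and the noise variance $\sigma^2$ by scaling candidates by $\sqrt n/\sigma$. A fractional design is a probability measure $\mu$ on $\mathcal X$. We identify it with its information matrix

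$$B=\int xx^\top d\mu\ \in\ \mathcal B\equiv\operatorname{conv}\{xx^\top:x\in\mathcal X\}.$$

Under design $B_k$, the learner observes $y_k=B_k^{1/2}\beta_k+\epsilon_k$ with $\epsilon_k\sim\mathcal N(0,I)$. For integral designs, this is statistically equivalent to collecting the labels.

**Steady State.** Let $P_k$ and $Q_k$ be the a priori and a posteriori precisions of $\beta_k$ when $\beta_*$ is known. Then $P_1=\operatorname{Cov}(\beta_1\mid\beta_*)^{-1}$ and

$$Q_k=P_k+B_k,\qquad P_{k+1}=f(Q_k),\qquad f(Q)\equiv(AQ^{-1}A^\top+W)^{-1}.\tag{3}$$

Because $A$ is stable, under any constant design $B\succeq0$ the sequence $Q_k$ converges to a limit $Q(B)$ that does not depend on $P_1$ [12, Sec. 4.4]. This is the unique positive definite solution of $Q=f(Q)+B$. The objective of [1] is $G(B)=\log\det Q(B)$. We write $G_*=\max_{\mathcal B}G$.

**Regret.** Let $\Sigma_k=\operatorname{Cov}(\beta_k\mid y_1,\dots,y_k)$, with $\beta_*$ unknown. Define

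$$R_T=\sum_{k=1}^T\big(G_*+\log\det\Sigma_k\big),\qquad R_T^*=\min_{B_1,\dots,B_T\in\mathcal B}R_T.\tag{4}$$

Even under an adaptive, randomized policy, $\Sigma_k$ is the same function of the realized designs. Hence $R_T\ge R_T^*$ on every sample path. Moreover, the error $\xi$ of any estimator of $\beta_k$ satisfies

$$\log\det\mathbb E[\xi\xi^\top]\ge\log\det\mathbb E\Sigma_k\ge\mathbb E\log\det\Sigma_k.$$

Our lower bounds therefore apply to all policies and all estimators, and it suffices to consider deterministic design sequences.

Throughout, positive constants $c,C$ and the symbols $O$, $\Theta$ and $\asymp$ may depend on the instance. They do not depend on $k$, $T$ or the design sequence.

### 3.2 Model Estimation

Let $M_k=\operatorname{Cov}(\beta_*\mid y_1,\dots,y_k)^{-1}$ and $S_k=\sum_{j\le k}B_j$. Let $N_1$ be the coefficient of $\beta_*$ in $\mathbb E[\beta_1\mid\beta_*]$, and set

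$$\begin{aligned}F_k&=AQ_k^{-1}P_k,& N_{k+1}&=F_kN_k+I-A,\\ H_k&=N_k^\top P_kQ_k^{-1}P_kN_k,& J_k&=N_k^\top B_kQ_k^{-1}P_kN_k.\end{aligned}\tag{5}$$

**Lemma 1.** *We have $M_k=M_{k-1}+J_k$ and*

$$\log\det\Sigma_k=-\log\det Q_k+\ell_k,\qquad \ell_k\equiv\log\det(I+H_kM_k^{-1})\ge0.\tag{6}$$

*Moreover, for a constant $s>0$,*

$$s^{-1}I+\sum_{j\le k}B_j(I+sB_j)^{-1}\preceq M_k\preceq CI+S_k.\tag{7}$$

The proof is in App. B. The term $\ell_k$ is the loss at stage $k$ due to uncertainty about the mean.

### 3.3 Optimal Design Selection

**Known $\beta_*$.** We first confirm that $TG_*$ is the right benchmark.

**Lemma 2.** *The function $G$ is concave and extends smoothly near every $B\succeq0$. It has a unique maximizer $B_*$ in $\mathcal B$. The gradient $\Lambda=\nabla G(B_*)$ is positive definite, and*

$$\|E\|_*\equiv\big(-\tfrac12\nabla^2G(B_*)[E,E]\big)^{1/2}$$

*is a norm on symmetric matrices. The maximum of $\sum_{k\le T}\log\det Q_k$ over design sequences is $TG_*+O(1)$.*

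The proof is in App. C. Write $Q_*=Q(B_*)$ and $P_*=f(Q_*)$.

**Unknown $\beta_*$.** Define $\Delta(B)=\operatorname{tr}\Lambda(B_*-B)$, which is nonnegative on $\mathcal B$ by optimality. Call $\Delta_x=\Delta(xx^\top)$ the *gap* of candidate $x$, and call $x$ *tight* if $\Delta_x=0$. An optimal design uses only tight candidates, so

$$\mathcal V_0\equiv\operatorname{range}B_*\ \subseteq\ \mathcal V_1\equiv\operatorname{span}\{x\in\mathcal X:\Delta_x=0\}.$$

For finite $\mathcal X$, we call the instance

- *regular* if $\mathcal V_0=\mathbb R^d$;
- *critical* if $\mathcal V_0\ne\mathcal V_1=\mathbb R^d$;
- *deficient* if $\mathcal V_1\ne\mathbb R^d$.

Let the columns of $U$ be an orthonormal basis of $\mathcal V_0^\perp$ in the critical case and of $\mathcal V_1^\perp$ in the deficient case. In both cases $B_*U=0$. For weights $\nu\in\mathbb R_+^{\mathcal X}$, put

$$E(\nu)=\sum_x\nu_x(xx^\top-B_*),\qquad h(E)=\operatorname{tr}\big[(U^\top Q_*U)(U^\top EU)^{-1}\big],$$

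with $h(E)=\infty$ if $U^\top EU$ is singular. In the respective cases, define

$$\begin{aligned}\kappa_r&=\operatorname{tr}(P_*B_*^{-1}),\\ \kappa_c&=\inf\{h(E(\nu)):\ \nu\text{ is supported on tight candidates},\ \|E(\nu)\|_*\le1\},\\ \kappa_d&=\inf\{h(E(\nu)):\ \textstyle\sum_x\nu_x\Delta_x\le1\}.\end{aligned}\tag{8}$$

The last two are values of convex programs. They are finite because the permitted candidates span $\mathbb R^d$. They are positive because each constraint bounds $U^\top E(\nu)U$.

**Theorem 1.** *Let $\mathcal X$ be finite. As $T\to\infty$,*

$$R_T^*=\begin{cases}\kappa_r\log T+O(1)&\text{in the regular case},\\[2pt] (1+o(1))\,3\,(\pi\kappa_c/2)^{2/3}\,T^{1/3}&\text{in the critical case},\\[2pt] (1+o(1))\,2\sqrt{\kappa_dT}&\text{in the deficient case}.\end{cases}$$

*The first formula holds for every compact $\mathcal X$ with $B_*\succ0$, and it is attained by $B_k\equiv B_*$.*

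The proof is in App. D. None of the three constants depends on the prior. The policies for the last two cases use knowledge of $T$.

In the regular case, the estimator of [1] needs no modification. It runs the known-mean filter with $\beta_*$ replaced by the running average of the per-stage least-squares estimates.

**Proposition 1.** *Suppose $B_k\equiv B_*\succ0$, and let $\widehat\Sigma_k$ be the mean squared error matrix of this plug-in filter. Then*

$$\sum_{k\le T}(G_*+\log\det\widehat\Sigma_k)=(\kappa_r+o(1))\log T.$$

The other two cases arise whenever the longest candidates fail to span.

**Proposition 2.** *Assume Eq. (1). Let $\mathcal X$ be a finite spanning set whose vectors of maximal Euclidean norm do not span $\mathbb R^d$. Then $\sqrt t\,\mathcal X$ is deficient for all small $t>0$, regular for all large $t$, and critical for at least one $t$.*

Here $t$ plays the role of $n/\sigma^2$. Both propositions are proved in App. E.

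### 3.4 Compact Candidate Sets and Stationary Policies

One remedy proposed in [1, App. E.1.3] is the constraint $B\succeq uI$. Its steady-state cost is

$$\psi(u)=G_*-\max\{G(B):B\in\mathcal B,\ B\succeq uI\},\qquad 0\le u\le u_0\equiv\max_{B\in\mathcal B}\lambda_{\min}(B).$$

**Theorem 2.** *Let $\mathcal X$ be compact and $B_*$ singular. The following hold as $T\to\infty$.*

*(a) $cT^{1/3}\le R_T^*\le C\sqrt T$, and every fixed stationary design has regret $\Theta(T)$.*

*(b) If $\psi(u)\asymp u^\gamma$, then $R_T^*\asymp T^{1/(1+\gamma)}$, and this order is attained without knowing $T$. The best stationary design for horizon $T$ has regret of order $T^{1/(1+\gamma)}(\log T)^{\gamma/(1+\gamma)}$.*

*(c) For finite $\mathcal X$, the hypothesis of (b) holds with $\gamma=2$ in the critical case and $\gamma=1$ in the deficient case. Under Eq. (1), every $\gamma\in[1,2]$ occurs for some convex body $\mathcal X\subset\mathbb R^2$ with singular $B_*$.*

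The proof is in App. F. In (a), the constant in $\Theta(T)$ depends on the chosen design.

### 3.5 Integral Designs

Theorems 1 and 2 exclude all rates strictly between $\log T$ and $T^{1/3}$ for fractional designs. Such a rate can occur when both the learner and the known-mean benchmark must use integral designs.

**Theorem 3.** *Assume Eq. (1) with $d=2$, and let $q_0=(1-\rho^2)/\sigma_w^2$. Let $\beta_*\sim\mathcal N(0,I)$ and $\beta_1-\beta_*\sim\mathcal N(0,I/q_0)$ be independent. For every $a>0$ there is $b>0$ such that*

$$\min\sum_{k\le T}\log\det\Sigma_k-\min\sum_{k\le T}\log\det Q_k^{-1}=\Theta(\log^2T),$$

*where both minima are over sequences with $B_k\in\{\operatorname{diag}(a,0),\operatorname{diag}(0,b)\}$.*

The proof is in App. G. At this value of $b$, an isolated sample of the second coordinate costs nothing in the known-mean problem. Two such samples interact at a cost that decays exponentially in their separation.

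## 4 A Worked Example

Take Eq. (1) with $\rho^2=\sigma_w^2=1/2$ and $\mathcal X=\{(\sqrt{3/2},0),(0,\sqrt b)\}$. In each coordinate, $f(q)=2q/(1+q)$, and the derivative of $G$ is $1/[q(1-f'(q))]$. The design $B=\operatorname{diag}(3/2,0)$ therefore has

$$Q(B)=\operatorname{diag}(3,1),\qquad\nabla G(B)=\operatorname{diag}(8/21,\,2).$$

It is optimal exactly when $4/7-2b\ge0$, and this quantity is then the gap of the second candidate. The instance is critical at $b=2/7$. For $0<b<2/7$ it is deficient, with $\kappa_d=4/(7b)-2$.

| Policy | Regret at $b=1/7$ | Regret at $b=2/7$ |
|---|---|---|
| Steady-state optimum $B_*$ | $\Theta(T)$ | $\Theta(T)$ |
| Best stationary design for horizon $T$ | $\Theta(\sqrt{T\log T})$ | $\Theta(T^{1/3}\log^{2/3}T)$ |
| Best dynamic fractional policy | $(2\sqrt2+o(1))\sqrt T$ | $\Theta(T^{1/3})$ |

Here $B_*$ uses a single candidate. The lower bounds thus also apply to an integral learner competing with an integral benchmark.

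## 5 Conclusion

For fractional designs, whether the mean can be ignored during design selection depends on the rank of the steady-state optimum. At full rank, the method of [1] is optimal to leading order. Otherwise, the optimal rate requires a dynamic policy, and for finite candidate sets it is determined by the span of the tight candidates.

Our results are asymptotic for a fixed instance, assume known $A$ and $W$, and do not cover non-linear models. The upper bounds in Theorems 1 and 2 use fractional designs. A complete classification for integral designs remains open, and Theorem 3 shows that it must differ from ours.

## References

[1] A. Y. Yıldız, L. Su, C. Joe-Wong, E. Yeh, and S. Ioannidis. Markovian experimental design under concept drift. *NeurIPS*, 2026.

[2] H. Singhal and G. Michailidis. Optimal experiment design in a filtering context with application to sampled network data. *Annals of Applied Statistics*, 4(1), 2010.

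[3] J. Le Ny, E. Feron, and M. A. Dahleh. Scheduling Kalman filters in continuous time. arXiv:0810.5148, 2008.

[4] L. Zhao, W. Zhang, J. Hu, A. Abate, and C. J. Tomlin. On the optimal solutions of the infinite-horizon linear sensor scheduling problem. arXiv:1312.0157, 2013.

[5] C. R. Dance and T. Silander. Optimal policies for observing time series and related restless bandit problems. arXiv:1703.10010, 2017.

[6] I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

[7] K. Colin, H. Hjalmarsson, and X. Bombois. Optimal exploration strategies for finite horizon regret minimization in some adaptive control problems. arXiv:2211.07949, 2022.

[8] I. Gradina. Information–exploration duality under identification: Sharp regret constants, probe-variance caps, and the alignment price of confounding. arXiv:2612.11287, 2026.

[9] B. Friedland. Treatment of bias in recursive filtering. *IEEE Transactions on Automatic Control*, 14(4), 1969.

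[10] M. Diehl, R. Amrit, and J. B. Rawlings. A Lyapunov function for economic optimizing model predictive control. *IEEE Transactions on Automatic Control*, 56(3), 2011.

[11] W. B. Gordon. A minimizing property of Keplerian orbits. *American Journal of Mathematics*, 99(5), 1977.

[12] B. D. O. Anderson and J. B. Moore. *Optimal Filtering*. Prentice-Hall, 1979.

## A Stability of the Known-Mean Filter

We record standard estimates with constants that are uniform over design sequences. They use only that the designs are bounded and positive semidefinite.

Eq. (3) gives $W\preceq P_{k+1}^{-1}\preceq AP_k^{-1}A^\top+W$. Since $A$ is stable, all $P_k$, all $Q_k$, and their steady-state limits lie in the interior of a fixed set $\mathcal K=\{X:cI\preceq X\preceq CI\}$. Consequently, for a constant $\theta\in(0,1)$,

$$F_kP_k^{-1}F_k^\top\preceq AQ_k^{-1}A^\top=P_{k+1}^{-1}-W\preceq\theta^2P_{k+1}^{-1}.$$

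Iterating gives

$$\|F_kF_{k-1}\cdots F_j\|\le C\theta^{k-j+1}.\tag{9}$$

In particular, $N_k$, $H_k$ and $J_k$ are bounded.

Fix $B\in\mathcal B$, and let $Q=Q(B)$, $P=f(Q)$ and $F=AQ^{-1}P$. The same argument gives $\|F^j\|\le C\theta^j$. Since $Q_k^{-1}-Q^{-1}=Q_k^{-1}(Q-Q_k)Q^{-1}$,

$$P_{k+1}^{-1}-P^{-1}=F_k(P_k^{-1}-P^{-1})F^\top+AQ_k^{-1}(B-B_k)Q^{-1}A^\top.$$

Unrolling this recursion, and using that inversion is Lipschitz on $\mathcal K$, we obtain

$$\|Q_k-Q(B)\|\le C\theta^k+C\sum_{j\le k}\theta^{k-j}\|B_j-B\|.\tag{10}$$

This shows that $Q(\cdot)$ is Lipschitz on $\mathcal B$. Taking $B=B_k$, bounding $\|B_j-B_k\|$ by successive increments, and summing over $k$ gives

$$\sum_{k\le T}\big|\log\det Q_k-G(B_k)\big|\le C+C\sum_{k=2}^T\|B_k-B_{k-1}\|.\tag{11}$$

## B Proof of Lemma 1

By induction on the Kalman recursion, given $\beta_*$ and $y_1,\dots,y_{k-1}$, the model $\beta_k$ has covariance $P_k^{-1}$ and a mean that is affine in $\beta_*$ with coefficient $N_k$. After $y_k$ is observed, the covariance is $Q_k^{-1}$ and the coefficient is $Q_k^{-1}P_kN_k$. The law of total covariance gives

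$$\Sigma_k=Q_k^{-1}+Q_k^{-1}P_kN_kM_k^{-1}N_k^\top P_kQ_k^{-1},$$

which implies Eq. (6). The conditional likelihood of $y_k$ adds to the precision of $\beta_*$ the matrix

$$N_k^\top B_k^{1/2}\big(I+B_k^{1/2}P_k^{-1}B_k^{1/2}\big)^{-1}B_k^{1/2}N_k=N_k^\top(B_k-B_kQ_k^{-1}B_k)N_k=J_k.$$

For Eq. (7), let $K$ be the prior covariance of $(\beta_*,\beta_1-\beta_*,\dots,\beta_k-\beta_*)$. This vector is the image of $(\beta_*,\beta_1-\beta_*,w_1,\dots,w_{k-1})$ under a map of norm at most $\sum_{j\ge0}\|A^j\|$. Hence $K\preceq sI$ with $s$ independent of $k$. Gaussian marginalization gives

$$v^\top M_kv=\min_{z=(z_1,\dots,z_k)}\Big\{(v,z)^\top K^{-1}(v,z)+\sum_{j\le k}(v+z_j)^\top B_j(v+z_j)\Big\}.$$

The first term is a fixed quadratic form in $(v,z_1)$ plus $\sum_{j<k}\|W^{-1/2}(z_{j+1}-Az_j)\|^2$. Taking $z=0$ proves the upper bound. Replacing $K^{-1}$ by $I/s$ and minimizing over each $z_j$ proves the lower bound. □

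## C Proof of Lemma 2

**Smoothness.** Let $\Phi(Q)=Q-f(Q)$, so that $\Phi(Q(B))=B$. In the notation of App. A, the derivative of $\Phi$ at $Q(B)$ is $X\mapsto X-ZXZ^\top$, where $Z=PAQ^{-1}=PFP^{-1}$. The matrix $Z$ is stable, so this derivative is invertible. The inverse function theorem extends $Q(\cdot)$ and $G$ smoothly near $B$, and

$$\nabla G(B)=\sum_{j\ge0}(Z^\top)^jQ^{-1}Z^j\succ0.$$

**Curvature.** Let $B_*$ be any maximizer, and define

$$D(Q)=G(B_*)-\log\det Q+\operatorname{tr}\Lambda(\Phi(Q)-B_*).$$

Then $D(Q_*)=0$. Also $\nabla D(Q_*)=0$, because $\Lambda-Z^\top\Lambda Z=Q_*^{-1}$. The map $f$ is matrix concave, since

$$v^\top f(Q)v=\min_z\big\{z^\top Qz+(v-Az)^\top W^{-1}(v-Az)\big\}$$

is a minimum of affine functions of $Q$. As $\Lambda\succ0$, the function $D$ is strongly convex on $\mathcal K$. Therefore

$$D(Q)\asymp\|Q-Q_*\|^2\qquad(Q\in\mathcal K).\tag{12}$$

Both $\Phi$ and $Q(\cdot)$ are Lipschitz, so

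$$G_*-G(B)-\Delta(B)=D(Q(B))\asymp\|B-B_*\|^2.\tag{13}$$

This holds on $\mathcal B$ and on a full neighborhood of $B_*$. It proves that $B_*$ is unique and that $\|\cdot\|_*$ is a norm. The proof that $D\ge0$ works at any base point. Thus $G$ lies below all its tangent planes and is concave.

Taylor expansion in Eq. (13) gives $D(Q)=\|\Phi(Q)-B_*\|_*^2+O(\|Q-Q_*\|^3)$ near $Q_*$, and hence on the compact set $\mathcal K$. With Eq. (12), this yields

$$\|\Phi(Q)-B_*\|_*\le\sqrt{D(Q)}+CD(Q)\qquad(Q\in\mathcal K).\tag{14}$$

**Dynamic Designs.** By Eq. (3),

$$\Phi(Q_k)=B_k+P_k-P_{k+1}.\tag{15}$$

It follows that

$$G_*-\log\det Q_k=D(Q_k)+\Delta(B_k)+\operatorname{tr}\Lambda(P_{k+1}-P_k).$$

The last term telescopes, so $\sum_{k\le T}\log\det Q_k\le TG_*+C$. By Eq. (11), the constant design $B_*$ attains this bound up to $O(1)$. □

**Consequences.** Put $\mathcal D_T=\sum_{k\le T}[D(Q_k)+\Delta(B_k)]\ge0$. The last identity and Eq. (6) give

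$$R_T=\mathcal D_T+\sum_{k\le T}\ell_k+O(1).\tag{16}$$

Let $F_*=AQ_*^{-1}P_*$ and $N_*=(I-F_*)^{-1}(I-A)$, and define $H_*,J_*$ as in Eq. (5). Since $N_*$ is invertible, $H_*\succ0$. If $B_*v=0$, then $Q_*^{-1}P_*v=v$, so $F_*v=Av$ and $N_*v=v$. Therefore

$$U^\top H_*U=U^\top Q_*U.\tag{17}$$

Let $e_k=\|P_k-P_*\|+\|Q_k-Q_*\|+\|N_k-N_*\|$. The matrices $B_k$, $H_k$ and $J_k$ are within $Ce_k$ of their starred versions. From

$$N_{k+1}-N_*=F_k(N_k-N_*)+(F_k-F_*)N_*,$$

together with Eq. (9) and the Lipschitz continuity of $f$, we get

$$e_k\le C\theta^k+C\sum_{j\le k}\theta^{k-j}\|Q_j-Q_*\|.$$

Young's convolution inequality and Eq. (12) give the first bound below, and Eq. (10) gives the second:

$$\sum_{k\le T}e_k^2\le C(1+\mathcal D_T),\qquad e_k\le Ck\theta^k+C\max_{j\le k}\|B_j-B_*\|.\tag{18}$$

## D Proof of Theorem 1

We first bound $\ell_k$ from both sides in terms of $h$. We then treat the three cases in turn, using Eq. (16) for lower bounds and Eq. (11) for upper bounds.

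### D.1 Bounds on the Loss from the Unknown Mean

We always have $\ell_k\le\operatorname{tr}(H_kM_k^{-1})\le C$. If $0\preceq Y\preceq M_k^{-1}$, then $\log(1+x)\ge x-x^2/2$ gives

$$\ell_k\ge\operatorname{tr}(H_*Y)-Ce_k\|Y\|-C\|Y\|^2.\tag{19}$$

**Lemma 3.** *Suppose $U^\top E_kU\succeq U^\top M_kU$ and $U^\top E_kU\succeq\tau I$ for all $k\le T$, where $\tau>0$. Then*

$$\sum_{k\le T}\ell_k\ge\sum_{k\le T}h(E_k)-\frac{C\sqrt{T(1+\mathcal D_T)}}{\tau}-\frac{CT}{\tau^2}.$$

*Proof.* Take $Y=U(U^\top E_kU)^{-1}U^\top$. Then $Y\preceq U(U^\top M_kU)^{-1}U^\top\preceq M_k^{-1}$ and $\|Y\|\le1/\tau$. By Eq. (17), $\operatorname{tr}(H_*Y)=h(E_k)$. Sum Eq. (19), and apply Cauchy–Schwarz and Eq. (18). □

**Lemma 4.** *Let $\Pi=UU^\top$, and fix a symmetric $E$ with $U^\top EU\succ0$. For each $T$, suppose that*

$$B_k\succeq a(I-\Pi)+u_kE\qquad(k\le T),$$

*where $a\in(0,1]$ and $u_k\ge0$ may depend on $T$. Assume $\max_ku_k/a\to0$ and $\max_k\|B_k-B_*\|\to0$. Then, uniformly over $T^{1/4}\le k\le T$,*

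$$\ell_k\le\frac C{ak}+\frac{(1+o(1))\,h(E)}{\sum_{j\le k}u_j}.$$

*Proof.* Fix $\eta\in(0,1/2)$. By a Schur complement, there is $C_\eta$ such that $E\succeq(1-\eta)\Pi E\Pi-C_\eta(I-\Pi)$. For large $T$, therefore,

$$B_j\succeq\tfrac a2(I-\Pi)+(1-\eta)u_j\Pi E\Pi.$$

The map $B\mapsto B(I+sB)^{-1}=s^{-1}[I-(I+sB)^{-1}]$ is monotone, and $\max_ju_j\to0$. Hence Eq. (7) gives, for large $T$,

$$M_k\succeq cak(I-\Pi)+(1-2\eta)\Big(\sum_{j\le k}u_j\Big)\Pi E\Pi.$$

Invert this block-diagonal bound and use $\ell_k\le\operatorname{tr}(H_kM_k^{-1})$. By Eq. (18), $H_k\to H_*$ uniformly over the stated range. Eq. (17) gives the claim, since $\eta$ is arbitrary. □

### D.2 The Regular Case

This argument does not use finiteness of $\mathcal X$. We have

$$J_*=N_*^\top(P_*^{-1}+B_*^{-1})^{-1}N_*\succ0,\qquad H_*J_*^{-1}=N_*^\top P_*B_*^{-1}N_*^{-\top},$$

so $\operatorname{tr}(H_*J_*^{-1})=\kappa_r$.

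**Lower Bound.** By Lemma 1, $M_k\preceq(k+a_k)J_*$ with $a_k=C(1+\sum_{j\le k}e_j)$. Taking $Y=J_*^{-1}/(k+a_k)$ in Eq. (19) gives

$$\ell_k\ge\frac{\kappa_r}k-\frac{Ca_k}{k^2}-\frac{Ce_k}k.$$

The error terms sum to at most $C(1+\sum_{k\le T}e_k/k)\le C\sqrt{1+\mathcal D_T}$. Thus

$$R_T\ge\kappa_r\log T+\mathcal D_T-C\sqrt{1+\mathcal D_T}\ge\kappa_r\log T-C.$$

**Upper Bound.** For $B_k\equiv B_*$, Eq. (18) gives $\sum_ke_k<\infty$. Hence $\mathcal D_T=O(1)$ and $M_k=kJ_*+O(1)$. It follows that $\ell_k\le\kappa_r/k+O(e_k+k^{-2})$, and Eq. (16) completes the proof.

### D.3 The Critical Case

**A Scalar Inequality.** Let $\kappa>0$, and let $r$ be absolutely continuous and nondecreasing on $[0,T]$, positive on $(0,T]$, with $r(T)=L$. Pointwise,

$$\dot r^2+\frac\kappa r\ge\frac\kappa L+2\dot r\sqrt{\frac\kappa r-\frac\kappa L}.$$

Since $\int_0^L\sqrt{1/x-1/L}\,dx=\frac\pi2\sqrt L$, integration and the AM–GM inequality give

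$$\begin{aligned}\int_0^T\Big(\dot r^2+\frac\kappa r\Big)dt&\ge\frac{\kappa T}L+\pi\sqrt{\kappa L}-4\sqrt{\kappa r(0)}\\&\ge3(\pi\kappa/2)^{2/3}T^{1/3}-4\sqrt{\kappa r(0)}.\end{aligned}\tag{20}$$

Equality holds for the radial Kepler orbit

$$r=L\sin^2\varphi,\qquad t=\frac T\pi(2\varphi-\sin2\varphi),\qquad L^3=\frac{4\kappa T^2}{\pi^2},\qquad 0\le\varphi\le\frac\pi2.\tag{21}$$

Indeed, this curve has $r(0)=0$, $\dot r^2=\kappa/r-\kappa/L$ and $\kappa T/L=\frac\pi2\sqrt{\kappa L}$. It is concave, and for fixed $\kappa$ it satisfies $r(t)\asymp t^{2/3}$ uniformly in $T$.

**Lower Bound.** By Eq. (16), we may assume $\mathcal D_T\le3(\pi\kappa_c/2)^{2/3}T^{1/3}$. Represent each $B_j$ by a design $\mu_j$. Let $\nu^k$ be the restriction of $\sum_{j\le k}\mu_j$ to tight candidates. Since $\mathcal X$ is finite, the omitted mass is at most $C\sum_j\Delta(B_j)\le CT^{1/3}$. Therefore

$$S_k-kB_*=E(\nu^k)+O(T^{1/3}).\tag{22}$$

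Fix $\nu^\circ$, supported on tight candidates, with $U^\top E(\nu^\circ)U\succeq I$. Set $E_k=E(\nu^k+\sqrt T\nu^\circ)$. By Eqs. (7) and (22), Lemma 3 applies for large $T$ with $\tau=\sqrt T$. Its error terms are $O(T^{1/6})$.

Let $v_k=\sqrt{D(Q_k)}\le C$. Summing Eq. (15) gives

$$S_k-kB_*=\sum_{j\le k}(\Phi(Q_j)-B_*)+O(1).$$

Eqs. (14) and (22) then imply

$$\|E_k\|_*\le r_k\equiv C\sqrt T+\sum_{j\le k}v_j.$$

By Eq. (8) and homogeneity, $h(E_k)\ge\kappa_c/r_k$. Hence

$$R_T\ge\sum_{k\le T}\Big(v_k^2+\frac{\kappa_c}{r_k}\Big)-CT^{1/6}.$$

Interpolate $r_0,\dots,r_T$ linearly. On $[k-1,k]$, we have $\dot r=v_k$ and $r_k\le(1+CT^{-1/2})r(t)$. Applying Eq. (20) with $\kappa=\kappa_c/(1+CT^{-1/2})$ yields

$$R_T\ge3(\pi\kappa_c/2)^{2/3}T^{1/3}-CT^{1/4}.$$

**Upper Bound.** Fix $\nu$ feasible for $\kappa_c$, with $E=E(\nu)$ and $\kappa=h(E)<\infty$. Let $r$ be the curve in Eq. (21), and let $k_0=\lceil T^{1/6}\rceil$. Use

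$$B_k=B_*+u_kE,\qquad u_k=\begin{cases}0,&k\le k_0,\\ r(k)-r(k-1),&k>k_0.\end{cases}$$

Concavity gives $\max_ku_k\le r(k_0)/k_0\to0$, so $B_k\in\mathcal B$ for large $T$. The sequence has bounded total variation, and $\Delta(B_k)=0$. By Eq. (11) and Taylor expansion,

$$\sum_{k\le T}(G_*-\log\det Q_k)\le(1+o(1))\sum_ku_k^2+O(1)\le(1+o(1))\int_0^T\dot r^2\,dt+O(1).$$

Lemma 4 applies with a constant $a$, since $B_*$ is positive definite on $\mathcal V_0$. For $k\ge T^{1/4}$, we have $\sum_{j\le k}u_j=r(k)-r(k_0)=(1-o(1))r(k)$ uniformly. Earlier stages contribute $O(T^{1/4})$, so

$$\sum_{k\le T}\ell_k\le(1+o(1))\int_0^T\frac\kappa r\,dt+O(T^{1/4}).$$

Adding the two bounds gives $R_T\le(1+o(1))\,3(\pi\kappa/2)^{2/3}T^{1/3}$. Finally, $\kappa$ can be taken arbitrarily close to $\kappa_c$.

### D.4 The Deficient Case

**Lower Bound.** We may assume $\mathcal D_T\le2\sqrt{\kappa_dT}$. Fix $\nu^\circ\ge0$ with $U^\top E(\nu^\circ)U\succeq I$. Let $\tau=T^{1/3}$ and $\nu=\sum_{j\le T}\mu_j+\tau\nu^\circ$, where $\mu_j$ represents $B_j$. By Eq. (7), Lemma 3 applies for large $T$ with $E_k\equiv E(\nu)$. Since $\sum_x\nu_x\Delta_x\le\mathcal D_T+C\tau$, Eq. (8) and homogeneity give

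$$R_T\ge\mathcal D_T+\frac{\kappa_dT}{\mathcal D_T+C\tau}-CT^{5/12}\ge2\sqrt{\kappa_dT}-CT^{5/12}.$$

**Upper Bound.** Fix $\nu$ feasible for $\kappa_d$, with $E=E(\nu)$ and $\kappa=h(E)<\infty$. Let $B^\circ$ be the uniform design on tight candidates, whose range is $\mathcal V_1$. Use

$$B_k=B_*+T^{-1/3}(B^\circ-B_*)+u_kE,\qquad u_k=\begin{cases}T^{-2/5},&k\le\lceil\sqrt\kappa\,T^{9/10}\rceil,\\0,&\text{otherwise}.\end{cases}$$

These designs are feasible for large $T$ and have bounded total variation. They satisfy $\Delta(B_k)\le u_k$ and $\|B_k-B_*\|=O(T^{-1/3})$. By Eqs. (11) and (13),

$$\sum_{k\le T}(G_*-\log\det Q_k)\le\sqrt{\kappa T}+O(T^{1/3}).$$

Lemma 4 applies with $a=cT^{-1/3}$. While $u_k>0$, we have $\sum_{j\le k}u_j=kT^{-2/5}$. Afterwards, this sum is at least $\sqrt{\kappa T}$. Hence

$$\sum_{k\le T}\ell_k\le O(T^{2/5}\log T)+(1+o(1))\sqrt{\kappa T}.$$

Add the two bounds and take $\kappa$ arbitrarily close to $\kappa_d$. □

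## E Proofs of Propositions 1 and 2

**Proposition 1.** We drop the stars on matrices. Let $z_j=\beta_j-\beta_*$. The error in the estimate of the mean is

$$\xi_k=\frac1k\sum_{j\le k}(z_j+B^{-1/2}\epsilon_j),$$

and $\|\xi_k-\xi_{k-1}\|_{L^2}\le C/k$. Since $(I-A)\sum_{j\le k}z_j=\sum_{j\le k}w_j+z_1-z_{k+1}$,

$$k\,\mathbb E[\xi_k\xi_k^\top]\to\Omega\equiv B^{-1}+(I-A)^{-1}W(I-A)^{-\top}.$$

Put $X=P^{-1}+B^{-1}$. Then $FX=AB^{-1}$ and $FXF^\top=A(B^{-1}-Q^{-1})A^\top$. The Riccati equation therefore gives

$$(I-F)X(I-F)^\top=W+(I-A)B^{-1}(I-A)^\top.$$

Hence $\Omega=N^{-1}XN^{-\top}=J^{-1}$.

Let $\zeta_k$ be the plug-in a priori estimate minus the known-mean a priori estimate. It satisfies $\zeta_{k+1}=F_k\zeta_k+(I-A)\xi_k$, so

$$\zeta_{k+1}-N_{k+1}\xi_k=F_k(\zeta_k-N_k\xi_{k-1})-F_kN_k(\xi_k-\xi_{k-1}).$$

By Eq. (9), $\|\zeta_k-N_k\xi_{k-1}\|_{L^2}\le C/k$. The known-mean filtering error is orthogonal to all square-integrable functions of $(\beta_*,y_1,\dots,y_k)$. Thus

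$$\widehat\Sigma_k=Q_k^{-1}+Q_k^{-1}P_k\,\mathbb E[\zeta_k\zeta_k^\top]\,P_kQ_k^{-1}.$$

It follows that $\log\det\widehat\Sigma_k=-\log\det Q_k+(\operatorname{tr}(HJ^{-1})+o(1))/k$. Sum over $k$ and use Eq. (11). □

**Proposition 2.** Tight candidates are exactly the maximizers of $x^\top\Lambda x$. As $t\to0$, we have $\Lambda\to\nabla G(0)$, a positive multiple of $I$. For small $t$, only the longest candidates can therefore be tight, and the instance is deficient.

Next, $B\preceq Q(B)\preceq B+W^{-1}$. As $t\to\infty$, singular designs have $G\le(d-1)\log t+O(1)$, while the uniform design has $G\ge d\log t-O(1)$. The instance is thus regular for large $t$.

Uniqueness of the maximizer makes $B_*$, and hence the gaps, continuous in $t$. Nonsingularity and positive gaps persist under small changes. The regular and deficient values of $t$ thus form disjoint, nonempty open sets. They cannot cover $(0,\infty)$. □

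## F Proof of Theorem 2

**General Estimates.** Let $\lambda_k=\lambda_{\min}(S_k)$. Eq. (7) gives $c(I+S_k)\preceq M_k\preceq C(I+S_k)$, so

$$\ell_k\le C/(1+\lambda_k).\tag{23}$$

If $e_k$ is below a suitable constant, then $H_k\succeq H_*/2\succ0$ and $\ell_k\ge c/(1+\lambda_k)$. In all cases, therefore, $\ell_k+e_k^2\ge c/(1+\lambda_k)$.

The average design $S_T/T$ is feasible in the definition of $\psi(\lambda_T/T)$. By Eq. (13), Jensen's inequality and Eq. (18),

$$T\psi(\lambda_T/T)\le\sum_{k\le T}\big[\Delta(B_k)+C\|B_k-B_*\|^2\big]\le C(1+\mathcal D_T).$$

Combining these estimates with Eqs. (16) and (18), every design sequence satisfies

$$R_T+C\ge c\Big[T\psi(\lambda_T/T)+\sum_{k\le T}\frac1{1+\lambda_k}\Big].\tag{24}$$

**Dynamic Policies.** Suppose $\psi(u)\ge cu^\gamma$, and put $u=\lambda_T/T$. The bracket in Eq. (24) is at least $cTu^\gamma+T/(1+Tu)$. If $u\ge T^{-1/(1+\gamma)}$, the first term is at least $cT^{1/(1+\gamma)}$. Otherwise, the second term is.

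Suppose instead that $\psi(u)\le Cu^\gamma$. During stages $2^j\le k<2^{j+1}$, use a design attaining $\psi(u_02^{-j/(1+\gamma)})$. This policy does not depend on $T$. Its total variation is $O(\log T)$, and $\lambda_k\ge u_0k^{\gamma/(1+\gamma)}$. Eqs. (11) and (23) give

$$R_T\le C\sum_{k\le T}k^{-\gamma/(1+\gamma)}+O(\log T)=O(T^{1/(1+\gamma)}).$$

This proves the first assertion of (b).

Since $B_*$ is singular, $B\succeq uI$ implies $\|B-B_*\|\ge u$. Eq. (13) then gives $\psi(u)\ge cu^2$. Mixing $B_*$ with a design that attains $u_0$ gives $\psi(u)\le Cu$. The bounds on $R_T^*$ in (a) follow.

**Stationary Policies.** For $B_k\equiv B$ and $u=\lambda_{\min}(B)$, we have $\lambda_k=ku$. If $B$ is fixed, Eq. (24) gives linear regret, through the first term if $u>0$ and through the second if $u=0$. Per-stage regret is bounded, so this completes (a).

Now assume $\psi(u)\asymp u^\gamma$, and let $u_T=(\log T/T)^{1/(1+\gamma)}$. Then

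$$\sum_{k\le T}\frac1{1+ku_T}\asymp\frac{\log T}{u_T}=Tu_T^\gamma.$$

Eq. (24) gives a lower bound of this order, whether $u\ge u_T$ or $u<u_T$. By Eqs. (11) and (23), a design attaining $\psi(u_T)$ matches it. This completes (b).

**Finite Sets.** In the critical case, let $B^\circ\succ0$ be the uniform design on tight candidates. The design $(1-t)B_*+tB^\circ$ has smallest eigenvalue at least $ct$, and by Eq. (13) it loses $O(t^2)$. Hence $\psi(u)\asymp u^2$.

In the deficient case, take a unit vector $v\perp\mathcal V_1$. Every feasible $B\succeq uI$ satisfies

$$u\le v^\top Bv\le C\Delta(B)\le C(G_*-G(B)).$$

Hence $\psi(u)\asymp u$.

**All Exponents.** Assume Eq. (1) with $d=2$. Let $B_0=\operatorname{diag}(1,0)$, and let $\Lambda=\nabla G(B_0)$, which is diagonal and positive definite. For $\gamma\in[1,2]$, define the convex body

$$\mathcal X=\{x\in\mathbb R^2:\ x^\top\Lambda x+|x_2|^{2\gamma}\le\Lambda_{11}\}.$$

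It contains $(1,0)$. By Jensen's inequality, every design $\mu$ with matrix $B$ satisfies

$$\operatorname{tr}\Lambda(B_0-B)\ge\int|x_2|^{2\gamma}d\mu\ge B_{22}^\gamma.$$

Concavity of $G$ implies that $B_*=B_0$ and $\psi(u)\ge u^\gamma$.

For small $u$, put equal mass on the boundary points $(x_1,\pm\sqrt u)$, where $x_1^2=1-(\Lambda_{22}u+u^\gamma)/\Lambda_{11}$. The resulting matrix $B=\operatorname{diag}(x_1^2,u)\succeq uI$ has $\Delta(B)=u^\gamma$ and $\|B-B_*\|=O(u)$. Eq. (13) gives $\psi(u)\le u^\gamma+Cu^2\le Cu^\gamma$. □

## G Proof of Theorem 3

The two coordinates decouple. Write $p_{ik}$ and $q_{ik}$ for the diagonal entries of $P_k$ and $Q_k$, so that $p_{11}=p_{21}=q_0$. Call a stage a *probe* if it samples the second coordinate.

**The Cost of a Probe.** The scalar map $f(q)=q/(\rho^2+\sigma_w^2q)$ fixes $q_0$. On $[q_0,\infty)$ it is increasing, concave and $\rho^2$-Lipschitz. Let $\phi_1=a+f$ and $\phi_2=f$, with fixed points $\bar q_1$ and $\bar q_2=q_0$. Define

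$$V_i(q)=\sum_{j\ge0}\log\frac{\phi_i^j(q)}{\bar q_i},$$

where $\phi_i^j$ is the $j$-th iterate. The series converges geometrically and defines a Lipschitz function on $[q_0,\infty)$. Each summand is increasing and concave. Put

$$\delta(p_1,p_2)=[V_1(p_1+a)-V_1(p_1)]-[V_2(p_2+b)-V_2(p_2)]$$

and $\Psi_k=V_1(p_{1k}+a)+V_2(p_{2k})$. The identity $V_i(q)=\log(q/\bar q_i)+V_i(\phi_i(q))$ gives

$$\log\frac{q_{1k}q_{2k}}{\bar q_1\bar q_2}=\Psi_k-\Psi_{k+1}-\mathbf 1\{k\text{ is a probe}\}\,\delta(p_{1k},p_{2k}).\tag{25}$$

Let $\bar p=f(\bar q_1)$. By induction, $q_0\le p_{1k}\le\bar p$ and $q_0\le p_{2k}\le\sigma_w^{-2}$. As $b$ increases from $0$ to $\infty$, the difference $V_2(q_0+b)-V_2(q_0)$ increases continuously from $0$ to $\infty$. We may therefore choose $b>0$ with $\delta(\bar p,q_0)=0$.

By concavity, each bracket in $\delta$ is nonincreasing in its argument. The second bracket is $\log(1+b/p_2)$ plus a nonincreasing function of $p_2$. Together with Lipschitz continuity, this gives, on the ranges above,

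$$c(p_2-q_0)\le\delta(p_1,p_2)\le C(p_2-q_0)+C(\bar p-p_1).\tag{26}$$

In particular, $\delta\ge0$. By Eq. (25), the known-mean minimum is $-T\log(\bar q_1\bar q_2)+O(1)$, and never probing attains it up to $O(1)$.

Suppose a probe occurs $g$ stages after the previous probe, which was at stage $t$. At the new probe,

$$\frac1{q_0}-\frac1{p_2}=\rho^{2g}\Big(\frac1{q_0}-\frac1{q_{2t}}\Big),\qquad\bar p-p_1\le C\rho^{2g}.$$

Since $q_{2t}\ge q_0+b$, Eq. (26) shows that $\delta\asymp\rho^{2g}$. The first probe costs $O(1)$.

**The Total Regret.** Here $N_1=I$ and $0\preceq F_k\preceq\rho I$, so $N_k$ is diagonal with entries in $[1-\rho,1]$. Let $m_k$ count the probes up to stage $k$. Eqs. (6) and (7) give

$$\ell_k\asymp\frac1{1+m_k}+\frac1{1+k-m_k}.$$

Let $m=m_T$, and let $g_i$ be the time between probes $i$ and $i+1$. Up to an additive $O(1)$, the excess of a schedule over the known-mean minimum is comparable to

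$$\sum_{i<m}\rho^{2g_i}+\sum_{k\le T}\Big(\frac1{1+m_k}+\frac1{1+k-m_k}\Big).\tag{27}$$

**Lower Bound.** If $m\le\sqrt T$, expression (27) is at least $c\sqrt T$. Otherwise, it is at least

$$\sum_{i<m}\Big(\rho^{2g_i}+\frac{g_i}{i+1}\Big).$$

If $g_i\le\log i/(4\log(1/\rho))$, then $\rho^{2g_i}\ge i^{-1/2}\ge(\log i)/i$. If not, then $g_i/(i+1)\ge c(\log i)/i$. The sum is therefore at least $c\log^2T$ for large $T$.

**Upper Bound.** Probe at stage 1, and use $g_i=2+\lceil\log i/\log(1/\rho)\rceil$. Then $\rho^{2g_i}\le i^{-2}$, $m_k\ge ck/\log(k+1)$, and $k-m_k\ge(k-1)/2$. Expression (27) is thus $O(\log^2T)$. □
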